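# Distributed Online Strongly Convex Optimization with One-Bit Feedback on Adversarial Constraints: The Optimal Regret–Violation Trade-off under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online optimization in which an agent learns a single bit about its private constraint in each round: whether its own decision was feasible. The losses are strongly convex, with bounded and observed subgradients. The constraints are convex and Lipschitz. Both sequences are arbitrary but fixed in advance, and the agents share a random seed. Slater's condition is assumed with a known margin, but no feasible point needs to be known. For every regret budget $R$ above a constant multiple of $\log T$, where $T$ is the known number of rounds, we give a first-order algorithm with expected network regret at most $R$ and expected network cumulative constraint violation $\mathcal O(\sqrt{T/R}+\log^2T)$. In every dimension $p\ge2$ we prove a lower bound of the same order for $R\le T/\log^4T$. In particular, the optimal violation at logarithmic regret is $\Theta(\sqrt{T/\log T})$. The constants depend on the dimension, curvature, margin and network. They are polynomial in $p$ when a Slater point is known. Otherwise the violation bound carries a factor exponential in $p$, and such a factor is necessary for small margins. For $p\ge2$, regret and violation cannot both be sublinear without Slater's condition, or without randomization.

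## I. INTRODUCTION

In online convex optimization, a learner repeatedly chooses a point $x_t$ from a convex set $\mathbb X\subseteq\mathbb R^p$ and then pays a convex loss $l_t(x_t)$ that it did not know beforehand. Its regret compares its total loss over $T$ rounds with that of the best fixed point. Gradient descent has regret $\mathcal O(\sqrt T)$ for Lipschitz losses on a bounded set [1]. For strongly convex losses it has regret $\mathcal O(\log T)$ [2], which is optimal [3].

### A. Online Convex Optimization with Adversarial Constraints

Following [4], much work has allowed the learner to violate inequality constraints, provided that the total violation is small. With adversarial constraints, a new convex constraint $g_t(x)\le\mathbf 0$ arrives in each round, and the benchmark must satisfy all of them. The cumulative constraint violation $\sum_t\|[g_t(x_t)]_+\|$ charges every infeasible round and gives no refund for feasible ones [5].

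Sinha and Vaze [6] obtained $\mathcal O(\sqrt T)$ regret with $\mathcal O(\sqrt T\log T)$ violation. For strongly convex losses they obtained $\mathcal O(\log T)$ regret with $\mathcal O(\sqrt{T\log T})$ violation. For convex losses, smaller violation is possible in low dimension [7], [8].

These methods observe the constraint function, or at least its value and gradient. Weaker feedback has been studied as well, including function values alone [9], noisy values [10], and observations of one fixed unknown constraint [11].

Often, however, a constraint is an acceptance test: a request is refused or an alarm is raised, and nothing reports by how much or in which direction. For a fixed convex set with a known interior ball, repeated tests of this kind can replace gradients [12], [13]. That reduction is unavailable for adversarial constraints, because each set is tested only once. A rejection proves that a point is infeasible, whereas an acceptance may only mean that the relevant constraint was absent in that round.

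### B. Distributed Online Convex Optimization with Adversarial Constraints

In the distributed problem, the functions are held by agents that communicate over a graph [14]–[16]. The starting point of this paper is the work of Yi, Li, Yang, Xie, Hong, Chai and Johansson [15]. For strongly convex losses and $\mathcal O(\log T)$ network regret, they showed that Slater's condition lowers the network cumulative constraint violation bound from $\mathcal O(\sqrt{T\log T})$ to $\mathcal O(\log T)$. Their agents need not know the Slater point.

The algorithm in [15] uses constraint values and Jacobians. Its analysis keeps the unclipped constraint, because clipping removes the strict inequality in Slater's condition. This raises the question addressed here: *what does Slater's condition guarantee when only the sign of the constraint is observed, and no feasible point is known?*

### C. Main Contributions

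We answer this question for strongly convex losses. The upper bounds hold in expectation, for sequences fixed in advance and agents with a common random seed. Below, $\rho$ is the radius of a feasible ball and $\Delta$ is the time needed to spread a message through the network. The agents know both numbers, the horizon and the strong convexity parameter.

- **Known Slater point.** Theorem 1 attains regret $R$ and violation $\mathcal O(\sqrt{T/R}+\Delta\log^2T)$ for every $R$ above a constant multiple of $\Delta\log T$. The constants are polynomial in $p$ and $1/\rho$. A message consists of one vector and one bit.
- **Unknown Slater point.** Theorem 2 attains the same orders without any known feasible point. The regret threshold grows only by a term proportional to $\Delta p\log(5/\rho)$. The violation bound and the running time are multiplied by at most $(5/\rho)^p$.
- **Optimality.** For $p\ge2$, $\rho\le1/8$ and $1\le R\le T/256$, Theorem 3 gives the lower bound $\Omega(\sqrt{T/R})$ on every network, and $\Omega(\Delta)$ on a path. If the Slater point is unknown, the first bound is multiplied by $(8\rho)^{1-p}/p$, until it reaches order $T$. Without Slater's condition the violation is therefore linear.
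- **Randomization.** For $p\ge2$, Theorem 4 shows that a deterministic algorithm has linear regret or linear violation, even with one agent and a known Slater point.

TABLE I places these results next to those for richer feedback.

**TABLE I.** Strongly convex losses and adversarial constraints. The last two rows concern expectations, fixed problem parameters and $p\ge2$, with $R$ between a constant multiple of $\log T$ and $T/\log^4T$.

| Reference | Problem type | Constraint feedback | Slater's condition | Regret | Cumulative violation |
|---|---|---|---|---|---|
| [6] | Centralized | Value and gradient | No | $\mathcal O(\log T)$ | $\mathcal O(\sqrt{T\log T})$ |
| [15] | Distributed | Value and Jacobian | No | $\mathcal O(\log T)$ | $\mathcal O(\sqrt{T\log T})$ |
| [15] | Distributed | Value and Jacobian | Yes | $\mathcal O(\log T)$ | $\mathcal O(\log T)$ |
| This paper | Distributed | One bit | No | $R$ | $\Omega(T)$ |
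| This paper | Distributed | One bit | Yes | $R$ | $\Theta(\sqrt{T/R})$ |

Several ingredients come from earlier work:

- Gauge functions are used with membership tests in [12], [13], and the divergence theorem is used with spherical samples in [17].
- A quantity that grows geometrically with the violation, and is paid for by negative regret, appears in [6].
- We combine candidates by the Prod rule [18], with quadratic surrogates that share one gradient as in [19].
- Blocking and interleaving follow [20] and [21].
- The tension between information and cost in our lower bound resembles that in apple tasting [22].

The new ingredients are an inequality that turns one rejected heavy-tailed probe into progress toward every feasible point, and a credit rule under which each guess for the Slater point pays for its own probes.

**Outline:** Section II states the problem, Section III presents the algorithm, and Section IV gives the upper and lower bounds. Section V concludes. All proofs are in the Appendix.

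**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B(a,r)$ is a closed ball, and $[n]=\{1,\dots,n\}$. The projection onto a closed convex set $K$ is $\mathcal P_K$, and $\operatorname{dist}(x,K)$ is the distance to it. Vector inequalities and $[\,\cdot\,]_+$ act on each coordinate. The standard basis is $e_1,\dots,e_p$, and logarithms are natural.

## II. PROBLEM FORMULATION

There are $n$ agents. In round $t$, agent $i$ chooses $x_{i,t}\in\mathbb X$. It has a private loss $l_{i,t}$ and a private constraint function $g_{i,t}:\mathbb R^p\to\mathbb R^{m_i}$. Let $l_t=\frac1n\sum_il_{i,t}$, and let $g_t$ stack $g_{1,t},\dots,g_{n,t}$. Define
$$K_t=\{x\in\mathbb X:g_t(x)\le\mathbf 0\},\qquad \mathcal X_T=\bigcap_{t=1}^TK_t .$$
We use the two performance measures of [15], network regret and network cumulative constraint violation:
$$\operatorname{Net-Reg}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^Tl_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tl_t(x),$$
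$$\operatorname{Net-CCV}(T)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\| .$$

### A. Graph Theory

At the end of round $t$, the agents exchange messages once along the edges of a directed graph $\mathcal G_t$. An integer $\Delta\ge2$ is a *flooding time* if a message that starts at any agent, at any time, and is always forwarded reaches every agent within $\Delta$ exchanges.

Suppose that the union of any $B$ consecutive graphs is strongly connected, as in [15]. Then a new agent is reached every $B$ rounds, so $\max\{2,(n-1)B\}$ is a flooding time. No mixing matrix is needed.

### B. One-Bit Feedback

After choosing $x_{i,t}$, agent $i$ observes a subgradient $\nabla l_{i,t}(x_{i,t})$ and the bit
$$s_{i,t}=\mathbf 1\{g_{i,t}(x_{i,t})\not\le\mathbf 0\}.$$
It observes nothing else about $g_{i,t}$. All functions are fixed before the first round, independently of the agents' randomness.

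### C. Assumptions

**Assumption 1.** The known set $\mathbb X$ is compact and convex, with diameter at most $1$. Every coordinate of $g_t$ is convex, and $\|g_t(x)-g_t(y)\|\le\|x-y\|$ on $\mathbb X$.

**Assumption 2.** There is a known $\mu\in(0,1/2]$ such that, for all $i,t$ and $x,y\in\mathbb X$,
$$\|\nabla l_{i,t}(x)\|\le1,\qquad l_{i,t}(y)\ge l_{i,t}(x)+\langle\nabla l_{i,t}(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 3.** The agents know $n$, a flooding time $\Delta$, and the horizon $T\ge2\Delta$. They have a common source of randomness.

**Assumption 4 (Slater's condition).** For a known $\rho>0$, there is a point $x_s$ with $\mathbb B(x_s,\rho)\subseteq\mathcal X_T$.

The unit constants are obtained by rescaling $x$, $l$ and $g$, and $\mu$ may always be decreased. Assumption 1 gives
$$\|[g_t(x)]_+\|\le\operatorname{dist}(x,K_t)\le1,\qquad x\in\mathbb X. \tag{1}$$

Assumption 4 follows from the usual form of Slater's condition. Suppose that $g_t(x')\le-\epsilon_s\mathbf 1$ for all $t$, with $x'\in\mathbb X$ and $\epsilon_s\in(0,1]$. Then $x'+\epsilon_s(\mathbb X-x')\subseteq\mathcal X_T$. We may therefore take $\rho$ to be $\epsilon_s$ times the inradius of $\mathbb X$, working in the affine hull of $\mathbb X$ if necessary.

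## III. ALGORITHM DESCRIPTION

Put $r=\rho/4$. The algorithm takes a list of *anchors* $a_1,\dots,a_N$ with $\mathbb B(a_j,2r)\subseteq\mathbb X$. An anchor is *valid* if $\mathbb B(a_j,2r)\subseteq\mathcal X_T$. The list must contain a valid anchor, but the agents need not know which one it is.

**Probes.** Given an iterate $z\in\mathbb X$ and an anchor $a$, define
$$P(v,\zeta)=\frac{z+v(a+r\zeta)}{1+v},\qquad v\ge0,\ \zeta\in\mathbb R^p. \tag{2}$$
This point lies in $\mathbb X$ when $\|\zeta\|\le1$. A *probe* with scales $0<\delta\le\sigma$ is the random point $\hat x=P(v,\xi)$. Here $\xi$ is uniform on the unit sphere and, independently,
$$v=\begin{cases}\delta\,U^{-1}&\text{with probability }1/2,\\ \sigma\,U^{-2/3}&\text{with probability }1/2,\end{cases} \tag{3}$$
with $U$ uniform on $(0,1)$. The first branch detects shallow violations, and the second detects deep ones.

**Credits.** Anchor $j$ has an iterate $z_j$, a weight $W_j$ and a credit $S_j$. A larger credit makes its probes more frequent and deeper, and moves its proposed decision further toward the anchor. A rejected probe moves the iterate and raises the credit. The cost of probing is charged to the weight.

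**Blocks.** Let $M=\lfloor T/(2\Delta)\rfloor$. Split the first $2M\Delta$ rounds into blocks of $\Delta$ rounds. One copy of Algorithm 1 runs on the odd blocks, and an independent copy runs on the even blocks. Each copy spreads its feedback while the other plays. In the remaining rounds, fewer than $2\Delta$, the agents play $a_1$.

The parameters are
$$L=1+\log M,\qquad\theta_k=\max\Big\{\Big(\frac kM\Big)^{1/4},\frac1L\Big\},\qquad\beta=\frac r{6p},\qquad\kappa=\frac{\mu^2\beta^2}{24}. \tag{4}$$

---

**Algorithm 1: Distributed Online Gradient Descent with Credit-Financed Probes** (one copy, run by every agent)

**Input:** anchors $a_1,\dots,a_N$ and an initial credit $S_0\ge1$. Set $\bar S=S_0+M^2$.

**Initialize:** $z_{j,1}=a_j$, $S_{j,1}=S_0$ and $W_{j,1}=1$ for $j\in[N]$.

**For** $k=1,\dots,M$, with $\mathcal T_k$ the $k$-th block of this copy:

1. For each $j$, compute
$$\sigma_{j,k}=\sqrt{\frac{S_{j,k}}k},\quad\delta_{j,k}=\min\{\theta_k\sigma_{j,k}^2,\sigma_{j,k}\},\quad q_{j,k}=\min\Big\{1,\frac\Delta{\theta_k}\sqrt{\frac{S_{j,k}}M}\Big\},$$
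$$u_{j,k}=\frac{z_{j,k}+2\delta_{j,k}a_j}{1+2\delta_{j,k}},\qquad w_{j,k}=\frac{W_{j,k}}{\sum_{j'}W_{j',k}},\qquad x_k=\sum_jw_{j,k}u_{j,k},$$
$$c_{j,k}=\frac{q_{j,k}}\Delta\min\{1,\|z_{j,k}-x_k\|+2\sigma_{j,k}\}.$$

2. From the common source, draw independently a uniform round $\tau\in\mathcal T_k$, a uniform agent $I$, and an index $J\in\{0,\dots,N\}$ with $\Pr(J=j)=w_{j,k}q_{j,k}$ for $j\ge1$. If $J\ge1$, also draw a probe $\hat x_k=P(v_k,\xi_k)$ with the iterate, anchor and scales of index $J$. Otherwise set $v_k=0$ and $\xi_k=e_1$.

3. Play $x_k$ throughout $\mathcal T_k$, except that $\hat x_k$ is played in round $\tau$ if $J\ge1$.

4. Let $\tau'\ne\tau$ be the cyclic successor of $\tau$ in $\mathcal T_k$. During the next $\Delta$ rounds, flood $\omega_k=\nabla l_{I,\tau'}(x_k)$ and compute $\max_is_{i,\tau}$ by forwarding the largest bit seen. Set $b_{j,k}=\mathbf 1\{J=j\}\max_is_{i,\tau}$.

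5. For each $j$, update
$$z_{j,k+1}=\mathcal P_{\mathbb X}\Big(z_{j,k}-\frac{\omega_k+\mu(z_{j,k}-x_k)}{\mu k}-\beta b_{j,k}v_k\xi_k\Big), \tag{5a}$$
$$S_{j,k+1}=S_{j,k}+\kappa b_{j,k}\min\{S_{j,k},kv_k^2\}, \tag{5b}$$
$$W_{j,k+1}=W_{j,k}\Big(1-\frac\mu8\big(\langle\omega_k,u_{j,k}-x_k\rangle+c_{j,k}\big)\Big)\mathbf 1\{S_{j,k+1}\le\bar S\}. \tag{5c}$$

---

All agents hold the same state and make the same decisions. The update for $k=M$ is needed only in the analysis. Per block, an agent performs $\mathcal O(Np)$ arithmetic operations and $N$ projections onto $\mathbb X$. Per round, it sends one bit and at most one vector in $\mathbb R^p$.

## IV. PERFORMANCE ANALYSIS

### A. Preliminary Results

The first lemma describes what one probe costs and what it reveals.

**Lemma 1.** Suppose Assumption 1 holds. Let $z\in\mathbb X$, $\mathbb B(a,2r)\subseteq\mathbb X$, $\sigma>0$, $\theta\in(0,1]$ and $\delta=\min\{\theta\sigma^2,\sigma\}$. Let $\hat x=P(v,\xi)$ be a probe and $u=P(2\delta,0)$. For a nonempty closed convex set $K\subseteq\mathbb X$, put
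$$b=\mathbf 1\{\hat x\notin K\},\qquad Z=\mathbb E\big[b\min\{1,v^2/\sigma^2\}\big].$$
Then
$$\mathbb E\|\hat x-z\|\le2\sigma,\qquad\|u-z\|\le2\delta, \tag{6a}$$
$$\theta\operatorname{dist}(u,K)\le16Z,\qquad\theta\,\mathbb E\operatorname{dist}(\hat x,K)\le19Z. \tag{6b}$$
If moreover $\mathbb B(a,2r)\subseteq K$, then $b=0$ whenever $v\ge1/r$, and
$$\mathbb E\big[bv\langle\xi,z-y\rangle\big]\ge\frac r{3p}\,\mathbb E[bv^2]\qquad\text{for all }y\in K. \tag{6c}$$

*Proof.* See Appendix B. ∎

Inequality (6b) holds for every anchor, valid or not. It says that an anchor cannot cause violation without raising its credit in expectation. Since credits are capped, this bounds the violation.

Inequality (6c) needs a valid anchor. It says that the step after a rejection moves the iterate toward every feasible point, in expectation, by enough to pay for the new credit. This bounds the regret. An invalid anchor may gain credit that it has not earned, but (5c) charges its probes to its own weight.

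These two arguments give the following bounds.

**Lemma 2.** Suppose Assumptions 1–4 hold and at least one anchor is valid. For every $S_0\ge1$, the two copies of Algorithm 1 achieve
$$\mathbb E\operatorname{Net-Reg}(T)\le\frac\Delta\mu\,(16\log N+6L+49S_0), \tag{7a}$$
$$\mathbb E\operatorname{Net-CCV}(T)\le\frac{210N}\kappa\Big(\sqrt{\frac M{S_0}}+\Delta L^2\Big). \tag{7b}$$

*Proof.* See Appendix C. ∎

### B. Known Slater Point Scenario

In the next two theorems, $C$ is an absolute constant.

**Theorem 1.** Suppose Assumptions 1–4 hold and $x_s$ is known. Let $R\ge100\Delta\log(eT)/\mu$. Run Algorithm 1 with the single anchor $x_s$ and $S_0=\mu R/(100\Delta)$. Then
$$\mathbb E\operatorname{Net-Reg}(T)\le R,\qquad\mathbb E\operatorname{Net-CCV}(T)\le\frac{Cp^2}{\mu^2\rho^2}\Big(\sqrt{\frac T{\mu R}}+\Delta\log^2(eT)\Big).$$

*Proof.* See Appendix D. ∎

For fixed problem parameters, regret $\mathcal O(\log T)$ comes with violation $\mathcal O(\sqrt{T/\log T})$. Regret $\mathcal O(\sqrt T)$ comes with violation $\mathcal O(T^{1/4})$, and both measures can be made $\mathcal O(T^{1/3})$. At a given $R$, the flooding time enters the violation bound only through an additive term.

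### C. Unknown Slater Point Scenario

As in [15], we now assume only that a Slater point exists.

**Theorem 2.** Suppose Assumptions 1–4 hold, and let
$$R\ge\frac{100\Delta}\mu\Big(\log(eT)+p\log\frac5\rho\Big).$$
Take as anchors a maximal subset of $\{a:\mathbb B(a,\rho)\subseteq\mathbb X\}$ with pairwise distances greater than $\rho/2$. Run Algorithm 1 with $S_0=\mu R/(100\Delta)$. Then
$$\mathbb E\operatorname{Net-Reg}(T)\le R,\qquad\mathbb E\operatorname{Net-CCV}(T)\le\frac{Cp^2}{\mu^2\rho^2}\Big(\frac5\rho\Big)^p\Big(\sqrt{\frac T{\mu R}}+\Delta\log^2(eT)\Big).$$

*Proof.* See Appendix D. ∎

The agents never have to certify that an anchor is valid. In general they could not, since a later constraint may exclude any given anchor. Nevertheless, the regret threshold remains logarithmic in $T$ and linear in $p$.

### D. Lower Bounds

The next theorem applies to all randomized algorithms with the feedback of Section II-B. Computation and message length are unrestricted.

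**Theorem 3.** Let $p\ge2$, $\mathbb X=\mathbb B(0,1/2)$, $\mu\le1/2$, $0<\rho\le1/8$ and $1\le R\le T/256$. Fix any network satisfying Assumption 3.

(i) Suppose an algorithm has $\mathbb E\operatorname{Net-Reg}(T)\le R$ on every instance that satisfies Assumptions 1, 2 and 4 with $x_s=0$. Then, on some such instance,
$$\mathbb E\operatorname{Net-CCV}(T)\ge2^{-15}\sqrt{T/R}.$$

(ii) Suppose the regret bound holds on every instance that satisfies Assumptions 1, 2 and 4, with $x_s$ not given to the algorithm. Then, on some such instance,
$$\mathbb E\operatorname{Net-CCV}(T)\ge2^{-15}\min\Big\{T,\frac{\sqrt{T/R}}{p(8\rho)^{p-1}}\Big\}.$$

(iii) Let the network be a fixed undirected path with $n\ge2$ agents and $\Delta=\max\{2,n-1\}$. Under the hypothesis of (i), some instance has $\mathbb E\operatorname{Net-CCV}(T)\ge\Delta/30$.

*Proof.* See Appendix E. ∎

Fix $p\ge2$, $\mu$, $\rho\le1/8$ and the network. Theorems 1–3 show that the optimal worst-case violation at regret $R$ is $\Theta(\sqrt{T/R})$, for $R$ between a constant multiple of $\log T$ and $T/\log^4T$. This holds whether or not the Slater point is known.

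Letting $\rho$ tend to zero in (ii) shows that feasibility alone leaves the violation linear in $T$. The instances in the proof satisfy $g_t(x_s)\le-\rho\mathbf 1$. With values and Jacobians, the algorithm of [15] therefore has logarithmic regret and violation on them for fixed $\rho$, so the gap is due to the feedback.

The last result shows that the adversary must not be able to predict the current decision.

**Theorem 4.** Let $n=1$, $p\ge2$, $\mathbb X=\mathbb B(0,1/2)$, $\mu\le1/2$ and $\rho\le1/8$, and let $x_s=0$ be known. For every deterministic algorithm there is an instance satisfying Assumptions 1, 2 and 4 on which
$$\max\{\operatorname{Net-Reg}(T),\operatorname{Net-CCV}(T)\}\ge T/100 .$$

*Proof.* See Appendix F. ∎

## V. CONCLUSION

With one-bit constraint feedback and strongly convex losses, Slater's condition separates linear violation from the trade-off $\Theta(\sqrt{T/R})$, in fixed dimension $p\ge2$ and over the range of $R$ stated above. A distributed first-order method attains this trade-off down to logarithmic regret, without knowing a feasible point.

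The upper bounds hold in expectation and for sequences fixed in advance. We have not proved high-probability bounds, and we have not treated adversaries that react to past decisions. The dependence on $p$, $\mu$ and $\rho$ is not claimed to be sharp. For an unknown Slater point, our bounds place the factor due to the margin between orders $\rho^{-(p-1)}$ and $\rho^{-(p+2)}$.

## APPENDIX

### A. A Useful Lemma

**Lemma 3.** Let $K\subseteq\mathbb X$ be closed and convex, with $\mathbb B(a,2r)\subseteq K$, and let $z\in\mathbb X$. For $\xi$ uniform on the unit sphere and $\zeta$ uniform in the unit ball, define
$$F(v)=\Pr(P(v,\xi)\notin K),\qquad Q(v)=\Pr(P(v,\zeta)\notin K).$$
For $v\ge1/r$, the map $P(v,\cdot)$ sends the unit ball into $K$. The function $Q$ is locally Lipschitz on $(0,\infty)$, and
$$Q(v)\ge\frac1v\int_v^{2v}F(t)\,dt\ge F(2v). \tag{8}$$
For every $y\in K$ and almost every $v>0$,
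$$\mathbb E_\xi\big[\mathbf 1\{P(v,\xi)\notin K\}\langle\xi,z-y\rangle\big]\ge-\frac rp\,v^2Q'(v). \tag{9}$$

*Proof.* Let $\gamma$ be the gauge of $K-a$. It is $1/(2r)$-Lipschitz, because $K-a\supseteq\mathbb B(0,2r)$. Put
$$\Gamma(v,\zeta)=1+v-\gamma(z-a+vr\zeta).$$
Then $P(v,\zeta)\in K$ exactly when $\Gamma(v,\zeta)\ge0$.

For $\|\zeta\|\le1$, the function $\Gamma(\cdot,\zeta)$ is strictly increasing, and $\Gamma(v,\zeta)\ge1+v/2-1/(2r)$. This proves the first claim and shows that $F$ is nonincreasing.

Next, $1-Q(v)$ is the fraction of the ball with center $P(v,0)$ and radius $vr/(1+v)$ that lies in $K$. The center and radius are smooth in $v$, and the radius is positive. Hence $Q$ is locally Lipschitz.

**(i)** For $t\in[0,1]$ and a unit vector $\xi$,
$$\Gamma((1+t)v,\xi)-\Gamma(v,(1-t)\xi)\ge tv-\frac{2tvr}{2r}=0 .$$
Polar coordinates therefore give
$$Q(v)\ge\int_0^1p(1-t)^{p-1}F((1+t)v)\,dt\ge\int_0^1F((1+t)v)\,dt .$$
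The last step is Chebyshev's integral inequality for two nonincreasing functions. Together with the monotonicity of $F$, this proves (8).

**(ii)** Write $\mathbb B=\mathbb B(0,1)$, $A_v=\{\zeta\in\mathbb R^p:P(v,\zeta)\in K\}$ and $d=(z-y)/(vr)$. For $\epsilon\ge0$, (2) gives
$$P\Big(\frac v{1+\epsilon},\zeta-\epsilon d\Big)=\frac{(1+v)P(v,\zeta)+\epsilon y}{1+v+\epsilon}.$$
Since $y\in K$ and $K$ is convex, $A_v-\epsilon d\subseteq A_{v/(1+\epsilon)}$. Thus
$$\frac{\operatorname{vol}(A_v\cap(\mathbb B+\epsilon d))}{\operatorname{vol}(\mathbb B)}\le1-Q\Big(\frac v{1+\epsilon}\Big), \tag{10}$$
with equality at $\epsilon=0$.

Integrate along lines parallel to $d$, and recall that the sphere has area $p\operatorname{vol}(\mathbb B)$. The left side of (10) then equals
$$1-Q(v)+p\int_0^\epsilon\mathbb E_\xi\big[\mathbf 1\{\xi+td\in A_v\}\langle\xi,d\rangle\big]\,dt .$$

By the strict monotonicity of $\Gamma$, each unit vector lies on $\partial A_v$ for at most one $v$. By Fubini's theorem, $\Pr(\xi\in\partial A_v)=0$ for almost every $v$. For such $v$, the integrand above is continuous at $t=0$.

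If $Q'(v)$ also exists, comparing right derivatives in (10) at $\epsilon=0$ gives
$$p\,\mathbb E_\xi\big[\mathbf 1\{\xi\in A_v\}\langle\xi,d\rangle\big]\le vQ'(v).$$
Since $\mathbb E\xi=0$ and $d=(z-y)/(vr)$, this is (9). ∎

### B. Proof of Lemma 1

The two branches of (3) have densities $\alpha\lambda^\alpha v^{-\alpha-1}$ on $[\lambda,\infty)$, with $(\alpha,\lambda)=(1,\delta)$ and $(3/2,\sigma)$. In particular, $v\ge\delta$ always.

**(i)** The diameter bound gives $\|u-z\|\le2\delta$ and
$$\|\hat x-z\|\le\frac v{1+v}\le\min\{v,\sqrt v/2\}.$$
In the first branch, $\mathbb E\sqrt v/2=\sqrt\delta\le\sigma$. In the second, $\mathbb Ev=3\sigma$. Averaging proves (6a).

**(ii)** Let $h=\operatorname{dist}(u,K)\le1$. For the first inequality in (6b) we may assume $h>0$. Put $H=2\delta+h$.

The point $P(v,0)$ is the midpoint of $P(v,\xi)$ and $P(v,-\xi)$. So, by convexity, $P(v,0)\notin K$ implies $\Pr(b=1\mid v)\ge1/2$.

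The set $\{v\ge0:P(v,0)\in K\}$ is an interval, possibly empty. Since $\|P(v,0)-u\|\le|v-2\delta|$, this interval contains no $v$ with $|v-2\delta|<h$. One of the following three cases therefore holds.

- *$P(v,0)\notin K$ for all $v\ge2\delta$.* The event $v\ge2\sigma$ has probability at least $2^{-5/2}>1/6$. Hence $Z\ge1/12$.
- *$P(v,0)\notin K$ for all $v<H$, and $H\ge2\sigma$.* The event $\sigma\le v<2\sigma$ has probability at least $(1-2^{-3/2})/2>1/4$. Hence $Z\ge1/8$.
- *$P(v,0)\notin K$ for all $v<H$, and $H<2\sigma$.* Here $\delta<\sigma$, so $\delta=\theta\sigma^2$. The event $H/2\le v<H$ has probability at least $\delta/(2H)$. Hence
$$Z\ge\frac12\cdot\frac\delta{2H}\cdot\frac{H^2}{4\sigma^2}=\frac{\theta H}{16}.$$

In each case $\theta h\le16Z$.

For the second inequality, note that $\|\hat x-u\|\le\min\{1,v+2\delta\}\le3\min\{1,v\}$. Therefore
$$\operatorname{dist}(\hat x,K)\le h+3b\min\{1,v\}.$$
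Also $\theta\min\{1,v\}\le\min\{1,v^2/\sigma^2\}$. This is clear for $v\ge\sigma$, and for $v<\sigma$ it follows from $v\ge\delta=\theta\sigma^2$. Hence $\theta\,\mathbb E\operatorname{dist}(\hat x,K)\le16Z+3Z$.

**(iii)** Lemma 3 shows that $b=0$ for $v\ge1/r$. It suffices to prove (6c) for each branch of (3). By (9), it is enough to show that
$$\int_\lambda^\infty v^{2-\alpha}(-Q'(v))\,dv\ge\frac13\int_\lambda^\infty v^{1-\alpha}F(v)\,dv. \tag{11}$$
The function $Q$ is locally Lipschitz and vanishes for large $v$. After integration by parts, the left side of (11) equals
$$\lambda^{2-\alpha}Q(\lambda)+(2-\alpha)\int_\lambda^\infty v^{1-\alpha}Q(v)\,dv .$$
By (8) and $\alpha\ge1$, this is at least
$$\int_\lambda^{2\lambda}v^{1-\alpha}F(v)\,dv+(2-\alpha)2^{\alpha-2}\int_{2\lambda}^\infty v^{1-\alpha}F(v)\,dv .$$
For $\alpha\in\{1,3/2\}$ we have $(2-\alpha)2^{\alpha-2}>1/3$, which proves (11). ∎

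### C. Proof of Lemma 2

We analyze one copy. Let $\tilde x_t$ be the common decision in round $t$, and let $\mathbb E_k$ denote expectation given this copy's history before block $k$. When $J=j$, the bit $b_{j,k}$ equals $\mathbf 1\{\hat x_k\notin K_\tau\}$. Conditionally on the history, $J=j$ and $\tau$, Lemma 1 thus applies with $K=K_\tau$.

Fix a valid anchor $j^*$ and a minimizer $y\in\mathcal X_T$ of $\sum_tl_t$. Both are deterministic. A symbol without the index $j$, such as $z_k$, $S_k$ or $b_k$, refers to $j^*$.

By Lemma 1 and (5b), $S_{k+1}-S_k\le\kappa k/r^2\le k$. So $S_{M+1}\le\bar S$, and the indicator in (5c) never vanishes for $j^*$.

**(i) The loss in one block.** Put $\bar c_k=\sum_jw_{j,k}c_{j,k}$. The losses are $1$-Lipschitz. By (6a), probing therefore adds at most $\Delta\bar c_k$ to the expected loss of block $k$.

The pair $(I,\tau')$ is uniform on $[n]\times\mathcal T_k$. Assumption 2 then gives
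$$\frac1\Delta\,\mathbb E_k\sum_{t\in\mathcal T_k}\big(l_t(\tilde x_t)-l_t(y)\big)\le\bar c_k+\mathbb E_k\langle\omega_k,x_k-y\rangle-\frac\mu2\|x_k-y\|^2. \tag{12}$$

**(ii) The weights.** Put $\ell_{j,k}=\langle\omega_k,u_{j,k}-x_k\rangle+c_{j,k}$. Since $\Delta\ge2$, we have $0\le c_{j,k}\le1/2$ and $|\mu\ell_{j,k}/8|\le1/2$. Moreover, $\sum_jw_{j,k}\ell_{j,k}=\bar c_k$.

By (5c), the total weight is multiplied in block $k$ by at most $1-\mu\bar c_k/8$. Compare the final total weight with that of $j^*$, using $-t-t^2\le\log(1-t)\le-t$ for $|t|\le1/2$. This yields
$$\sum_k\big(\bar c_k+\langle\omega_k,x_k-u_k\rangle\big)\le\frac{8\log N}\mu+\sum_k\Big(c_k+\frac\mu8\ell_k^2\Big). \tag{13}$$

All distances in $\mathbb X$ are at most $1$, and $\|u_k-z_k\|\le2\delta_k$. Therefore $\langle\omega_k,u_k-z_k\rangle\le2\delta_k$ and
$$\ell_k^2\le2\|u_k-x_k\|^2+2c_k^2\le2\|z_k-x_k\|^2+8\delta_k+c_k .$$
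It follows that $c_k+\frac\mu8\ell_k^2\le2c_k+\frac\mu4\|z_k-x_k\|^2+\delta_k$. Young's inequality gives
$$2c_k\le\frac\mu4\|z_k-x_k\|^2+\frac{4q_k^2}{\mu\Delta^2}+\frac{4q_k\sigma_k}\Delta .$$

The credit is nondecreasing. We also have $\sum_kk^{-3/4}\le4M^{1/4}$, $\sum_kk^{-1/2}\le2\sqrt M$ and $\sum_kk^{-1}\le L$. With (4), these give
$$\sum_k\delta_k\le S_{M+1}\sum_k\frac{\theta_k}k\le5S_{M+1},$$
$$\sum_k\frac{q_k^2}{\Delta^2}\le S_{M+1}\sum_k\frac1{\sqrt{Mk}}\le2S_{M+1},$$
$$\sum_k\frac{q_k\sigma_k}\Delta\le S_{M+1}\sum_k\frac1{M^{1/4}k^{3/4}}\le4S_{M+1}.$$
Substitute these bounds into (13). Since $15+8/\mu+16\le24/\mu$, on every sample path
$$\sum_k\Big(\bar c_k+\langle\omega_k,x_k-z_k\rangle-\frac\mu2\|z_k-x_k\|^2\Big)\le\frac{8\log N+24S_{M+1}}\mu. \tag{14}$$

**(iii) The iterate of the valid anchor.** Put $d_k=\omega_k+\mu(z_k-x_k)$ and $D_k=\|z_k-y\|^2$. Then $\|d_k\|^2\le3$. Expand (5a), using the nonexpansiveness of the projection and $\|a+a'\|^2\le2\|a\|^2+2\|a'\|^2$:
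$$\frac{\mu k}2D_{k+1}\le\frac{\mu k}2D_k-\langle d_k,z_k-y\rangle+\frac3{\mu k}-\mu k\beta b_kv_k\langle\xi_k,z_k-y\rangle+\mu k\beta^2b_kv_k^2 .$$

We have $r/(3p)=2\beta$. By (6c), and then (5b) and (4), the last two terms have conditional expectation at most
$$-\mu\beta^2\,\mathbb E_k[kb_kv_k^2]\le-\frac{\mu\beta^2}\kappa\,\mathbb E_k[S_{k+1}-S_k]=-\frac{24}\mu\,\mathbb E_k[S_{k+1}-S_k].$$
Furthermore,
$$\langle d_k,z_k-y\rangle=\langle\omega_k,z_k-y\rangle+\frac\mu2\big(\|z_k-x_k\|^2+D_k-\|x_k-y\|^2\big).$$
The terms $\frac{\mu(k-1)}2D_k-\frac{\mu k}2D_{k+1}$ telescope to a nonpositive number. Hence
$$\mathbb E\sum_k\Big(\langle\omega_k,z_k-y\rangle+\frac\mu2\|z_k-x_k\|^2-\frac\mu2\|x_k-y\|^2\Big)\le\frac{3L-24\,\mathbb E[S_{M+1}-S_0]}\mu. \tag{15}$$

When the expectation of (14) is added to (15), the final credit cancels. By (12), the expected regret of this copy against $y$ is at most $\Delta(8\log N+3L+24S_0)/\mu$.

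There are two copies, and the leftover rounds cost at most $2\Delta\le\Delta S_0/\mu$. This proves (7a).

**(iv) The violation.** Let $Z_{j,k}$ be the quantity $Z$ of Lemma 1 for anchor $j$ in block $k$, averaged over the sets $K_t$ with $t\in\mathcal T_k$. Convexity gives $\operatorname{dist}(x_k,K_t)\le\sum_jw_{j,k}\operatorname{dist}(u_{j,k},K_t)$. Counting both the ordinary rounds and the probe, (6b) yields
$$\mathbb E_k\sum_{t\in\mathcal T_k}\operatorname{dist}(\tilde x_t,K_t)\le\sum_j\frac{(16\Delta+19q_{j,k})w_{j,k}Z_{j,k}}{\theta_k}\le\frac{26\Delta}{\theta_k}\sum_jw_{j,k}Z_{j,k}.$$

Let $Y_{j,k}=S_{j,k+1}/S_{j,k}-1\in[0,1]$. By (5b), $\mathbb E_kY_{j,k}=\kappa w_{j,k}q_{j,k}Z_{j,k}$. Also
$$\frac\Delta{\theta_kq_{j,k}}=\max\Big\{\frac\Delta{\theta_k},\sqrt{\frac M{S_{j,k}}}\Big\}\le\Delta L+\sqrt{\frac M{S_{j,k}}}.$$
By (1), the expected violation of this copy is therefore at most
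$$\frac{26}\kappa\sum_{j=1}^N\mathbb E\sum_{k=1}^M\Big(\Delta L+\sqrt{\frac M{S_{j,k}}}\Big)Y_{j,k}. \tag{16}$$

An anchor whose credit exceeds $\bar S$ has weight zero and is never probed again. Hence $S_{j,M+1}\le2\bar S\le4M^2S_0$ for every $j$.

For $Y\in[0,1]$ we have $Y\le2\log(1+Y)$ and $Y\le4(1-(1+Y)^{-1/2})$. So, on every sample path,
$$\sum_kY_{j,k}\le2\log(4M^2)\le4L,\qquad\sum_k\frac{Y_{j,k}}{\sqrt{S_{j,k}}}\le4\sum_k\big(S_{j,k}^{-1/2}-S_{j,k+1}^{-1/2}\big)\le\frac4{\sqrt{S_0}}.$$
Thus (16) is at most $104N\kappa^{-1}(\sqrt{M/S_0}+\Delta L^2)$. Adding the second copy and at most $2\Delta$ for the leftover rounds proves (7b). ∎

### D. Proof of Theorems 1 and 2

In Theorem 1, $N=1$ and the anchor is valid.

In Theorem 2, maximality gives an anchor within distance $\rho/2$ of $x_s$. This anchor is valid because $2r=\rho/2$. The balls of radius $\rho/4$ around the anchors are disjoint and lie in a ball of radius $1+\rho/4$. Hence $N\le(1+4/\rho)^p\le(5/\rho)^p$.

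In both theorems, the condition on $R$ gives $S_0\ge\log N+L\ge1$. By (7a), the expected regret is at most $65\Delta S_0/\mu\le R$.

Finally, $\kappa^{-1}=24^3p^2/(\mu^2\rho^2)$ and $M/S_0\le50T/(\mu R)$. The violation bounds follow from (7b). ∎

### E. Proof of Theorem 3

In every round, all agents have the loss
$$l(x)=\tfrac12\big(\tfrac12-\langle e_1,x\rangle\big)+\tfrac14\big\|x-\tfrac12e_1\big\|^2 .$$
It is nonnegative on $\mathbb X$ and satisfies Assumption 2.

**Parts (i) and (ii).** In (i), set $a=0$ and $\chi=1$. In (ii), draw $a$ uniformly from $\mathbb B(0,1/8)$ and set $\chi=p(8\rho)^{p-1}$.

Put $\varepsilon=\sqrt{R/T}$, and independently draw $\vartheta$ uniformly from $[0,\varepsilon]$. Define
$$y=\tfrac12(e_1\cos\vartheta+e_2\sin\vartheta),\qquad K^0=\mathbb B(a,\rho),\qquad K^1=\operatorname{conv}(K^0\cup\{y\}).$$
Then $K^0\subseteq\mathbb B(0,1/4)$ and $l(y)=\frac34\|y-\frac12e_1\|^2\le\varepsilon^2$.

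*Step 1: points of small loss rarely lie in $K^1$.* We claim that, for each fixed $x\in\mathbb X$,
$$\Pr(x\in K^1)\le48\chi\,l(x)/\varepsilon. \tag{17}$$

Suppose $x=(1-\lambda)y+\lambda a'$ with $a'\in K^0$ and $\lambda\in[0,1]$. Then $l(x)\ge\lambda/8$, so $\|x-y\|\le\lambda\le8l(x)$.

Two angles $\vartheta,\vartheta'\in[0,1]$ give points at distance $\sin(|\vartheta-\vartheta'|/2)\ge|\vartheta-\vartheta'|/3$. The event $\|x-y\|\le8l(x)$ therefore has probability at most $48l(x)/\varepsilon$. This proves (17) in case (i).

In case (ii), condition on $y$, which differs from $x$ almost surely. If $x\in K^1$, then $a$ is within distance $\rho$ of the line through $x$ and $y$. Let $\nu_p$ be the volume of the unit ball in $\mathbb R^p$. The conditional probability of this event is at most
$$\frac{\nu_{p-1}\rho^{p-1}/4}{\nu_p8^{-p}}\le p(8\rho)^{p-1},$$
because an inscribed double cone gives $\nu_p\ge2\nu_{p-1}/p$. This proves (17).

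*Step 2: two instances and a reference run.* Let
$$\phi=\min\Big\{1,\frac1{1536\chi\sqrt{RT}}\Big\}.$$
Independently of everything else, mark each round *active* with probability $\phi$, and choose a uniform agent $I_t$ for it.

In instance $m\in\{0,1\}$, the constraint of agent $I_t$ in an active round is the signed distance to $K^m$. All other constraints are identically $-1$. The signed distance is convex and $1$-Lipschitz, is nonpositive exactly on $K^m$, and is at most $-\rho$ at $a$. So every realization of either instance satisfies the assumptions with $x_s=a$.

Also consider a reference run, in which agent $I_t$ receives the bit $1$ in every active round and all other bits are $0$. If necessary, extend the algorithm arbitrarily to impossible histories. Use the same internal randomness in all three runs.

Let $x^\circ_{i,t}$ be the reference decisions. They are independent of $(a,y)$. Put $\bar l_t=\frac1n\sum_il(x^\circ_{i,t})$ and define the events
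$$E_t=\Big\{\sum_{t'\le t}\bar l_{t'}\le8R\Big\},\qquad H_t=\{t\text{ is active and }x^\circ_{I_t,t}\in K^1\},\qquad H=\bigcup_t(E_t\cap H_t).$$
Since $K^0\subseteq K^1$, the three runs make the same decisions up to and including the first round $t$ in which $H_t$ occurs.

The activity of round $t$ and the agent $I_t$ are independent of the decisions up to that round. By (17),
$$\Pr(H)\le\frac{48\chi\phi}\varepsilon\,\mathbb E\sum_t\mathbf 1_{E_t}\bar l_t\le384\chi\phi\sqrt{RT}\le\frac14 .$$

*Step 3: the regret bound keeps the loss small.* In instance 1, the point $y$ is feasible. The expected total loss, averaged over agents, is thus at most $R+T\varepsilon^2=2R$.

On $E_T^c\cap H^c$, instance 1 follows the reference run through the first round in which $E_t$ fails. Its total loss then exceeds $8R$. Markov's inequality gives $\Pr(E_T^c\cap H^c)\le1/4$, so
$$\Pr(E_T\cap H^c)\ge1/2 .$$

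*Step 4: small loss forces violation in instance 0.* For $x\in\mathbb X$,
$$\|x-a\|-\rho\ge\langle e_1,x\rangle-\tfrac14\ge\tfrac14-2l(x). \tag{18}$$
Let $C_t=E_t\cap\bigcap_{t'<t}H_{t'}^c$. This event contains $E_T\cap H^c$. On $C_t$, the decisions of instance 0 in round $t$ are the reference decisions.

The activity of round $t$ is independent of $(C_t,\bar l_t)$. Hence, in instance 0,
$$\mathbb E\operatorname{Net-CCV}(T)\ge\phi\sum_t\mathbb E\big[\mathbf 1_{C_t}(\tfrac14-2\bar l_t)\big]\ge\phi\Big(\frac T8-16R\Big)\ge\frac{\phi T}{16}.$$
The last quantity is at least $2^{-15}\min\{T,\chi^{-1}\sqrt{T/R}\}$. Some realization of instance 0 attains at least this average, which proves (i) and (ii).

**Part (iii).** Number the agents along the path, and let $m=\lfloor n/2\rfloor$. First let all constraints be $-1$. The minimum of $l$ is $0$, so the expected total loss, averaged over agents, is at most $R$.

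There are at least $T/(2m)$ disjoint windows of $m$ rounds. In one of them, this expected loss is at most $2mR/T\le m/128$.

Now give agent 1 the constraint $\|x\|-\rho$ during that window. The agents $i>m$, at least half of all agents, are too far away to be affected before the window ends. By (18) with $a=0$,
$$\mathbb E\operatorname{Net-CCV}(T)\ge\frac m8-\frac m{64}\ge\frac m{10}\ge\frac n{30}\ge\frac\Delta{30}.\qquad∎$$

### F. Proof of Theorem 4

Let $x^\circ=\frac38e_1$ and $y^\pm=x^\circ\pm\frac18e_2$. Define
$$g^\pm(x)=\frac1{\sqrt2}\langle e_1\mp e_2,\,x-y^\pm\rangle .$$
These functions are $1$-Lipschitz. They satisfy $g^\pm(y^\pm)=0$, $g^\pm(0)<-1/8$ and $g^\pm(x^\circ)=1/(8\sqrt2)$.

We build two instances, indexed by the sign, by simulating the algorithm. Both use the losses
$$l_t(x)=\tfrac12\langle d_t,x-x^\circ\rangle+\tfrac14\|x-x^\circ\|^2 ,$$
where $d_t$ and the constraint depend on the decision $x_t$ as follows.

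- If $\|x_t-x^\circ\|\le1/16$, take $d_t=0$ and $g_t=g^\pm$. In both instances, $g_t(x_t)\ge1/(8\sqrt2)-1/16\ge1/40$.
- Otherwise, take $d_t=(x_t-x^\circ)/\|x_t-x^\circ\|$ and $g_t\equiv-1$. Then $l_t(x_t)\ge1/32$.

The feedback is the same in the two instances, so the decisions are the same. Both instances satisfy the assumptions, and $y^\pm$ is feasible in the instance of the same sign.

If the first case occurs in at least $T/2$ rounds, the violation is at least $T/80$.

Otherwise the total loss is at least $T/64$. In every round, $\frac12(l_t(y^+)+l_t(y^-))=1/256$. So one of the two instances has regret at least $T/64-T/256>T/100$. ∎

## REFERENCES

[1] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[2] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

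[3] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Conference on Learning Theory*, 2008.

[4] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *Journal of Machine Learning Research*, vol. 13, 2012.

[5] J. Yuan and A. Lamperski, "Online convex optimization for cumulative constraints," in *Advances in Neural Information Processing Systems*, 2018.

[6] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Advances in Neural Information Processing Systems*, 2024.

[7] A. Sinha and R. Vaze, "Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints," arXiv:2505.06709, 2025.

[8] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

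[9] X. Cao and K. J. R. Liu, "Online convex optimization with time-varying constraints and bandit feedback," *IEEE Transactions on Automatic Control*, vol. 64, no. 7, 2019.

[10] V. Aggarwal, "Constrained online learning with noisy constraint values," arXiv:2609.06921, 2026.

[11] K. Sridharan and S. W. W. Yoo, "Online learning with unknown constraints," arXiv:2403.04033, 2024.

[12] Y. T. Lee, A. Sidford, and S. S. Vempala, "Efficient convex optimization with membership oracles," in *Conference on Learning Theory*, 2018.

[13] Z. Mhammedi, "Efficient projection-free online convex optimization with membership oracle," in *Conference on Learning Theory*, 2022.

[14] D. Yuan, A. Proutiere, and G. Shi, "Distributed online optimization with long-term constraints," *IEEE Transactions on Automatic Control*, vol. 67, no. 3, 2022.

[15] X. Yi, X. Li, T. Yang, L. Xie, Y. Hong, T. Chai, and K. H. Johansson, "Distributed online convex optimization with adversarial constraints: Reduced cumulative constraint violation bounds under Slater's condition," arXiv preprint, 2023.

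[16] Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, "Distributed online convex optimization with nonseparable costs and constraints," arXiv:2602.10452, 2026.

[17] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *ACM-SIAM Symposium on Discrete Algorithms*, 2005.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, vol. 66, 2007.

[19] T. van Erven and W. M. Koolen, "MetaGrad: Multiple learning rates in online learning," in *Advances in Neural Information Processing Systems*, 2016.

[20] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Conference on Learning Theory*, 2024.

[21] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, vol. 48, no. 7, 2002.

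[22] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, no. 2, 2000.
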